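\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{\Gamma}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\PA}{\Psi_{\mathrm A}}
\newcommand{\PB}{\Psi_{\mathrm B}}
\newcommand{\PC}{\Psi_{\mathrm C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\op}{o_{\PR}(1)}
\newcommand{\conp}{\stackrel{\PR}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

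\begin{document}
\title{The Detection Boundary for Finite-Rank Breaks\\ in an Unknown Gaussian Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent centered Gaussian vectors of dimension $p$, where $p/n\to y\in(0,1)$, and ask whether their covariance matrix is constant. This matrix is unknown and unrestricted. Under the alternative it varies in a fixed number of unknown directions, following a fixed matrix-valued function of rescaled time which may jump, drift and rotate. Let $\tD(t)$ be the relative deviation of this function from its time average. We prove that the detection boundary is
\[
\Big\|\int_0^1\tD(t)\otimes\tD(t)\,dt\Big\|=\frac{y}{1-y}.
\]
Strictly above the boundary, a single test is consistent. It holds its level in finite samples and uses neither the rank nor the shape of the change. Its statistic is the smallest eigenvalue of a combination of the increments of the sequential sample covariance matrix with matrix-valued weights. Below the boundary no test is uniformly consistent, and we compute the limit of the maximin power over all tests. Extreme eigenvalues formed with scalar weights can miss the boundary by an arbitrarily large factor.

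For every $y>0$, we also find the boundary when the null covariance is prescribed, and when it is a spiked covariance with white noise and unknown spikes. The lower bounds rest on a contraction inequality for log-determinants.
\end{abstract}

MSC2020 subject classifications: Primary 62H15, 60B20; secondary 62C20, 46L54.

\section{Introduction}

Principal component analysis describes the dependence among many variables through a few directions of large variance. Its standard theoretical setting is the spiked covariance model \cite{johnstone}, in which a signal of fixed rank is added to isotropic noise. When the dimension $p$ is proportional to the sample size $n$, a spike produces an outlying sample eigenvalue only if it exceeds a critical size \cite{bbp,baiksilverstein,paul}.

For data recorded over time, the signal need not stay the same. Factors appear and vanish, change in strength, and turn. Such a change affects only a few of the $p$ directions and leaves the limiting spectral distribution untouched. This paper determines, for Gaussian data, which changes of this kind can be detected.

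\subsection{Related literature on spiked models and covariance breaks}

Our starting point is the work of D\"ornemann and Paul \cite{dp}. They prove a functional limit theorem for the spiked eigenvalues of the sequential covariance matrices $\bfS_{n,t}$, assuming only four moments, and derive consistent tests for a break in the size of the spikes. In their setting the noise is white, the directions do not change, and the spikes are supercritical already on an initial part of the sample. The null spikes are either given or estimated from a second sample. Whether a break is detectable without these conditions is left open.

For general covariance breaks, \cite{wyr,moen} give minimax rates up to constant or logarithmic factors. For a change of fixed rank with $p\asymp n$, the critical size is of order one, so the constant is the whole question. Tests based on linear spectral statistics are developed in \cite{ryankillick,dd,bao}.

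Sharp results are available for one or two homogeneous samples. Onatski, Moreira and Hallin \cite{omh1,omh2} find the power envelope for subcritical spikes in white noise. Closest to our main problem is the work of Johnstone and Onatski \cite{jo}. It covers two samples with an unknown common covariance and a difference of rank one, and tests based on the eigenvalues of the Fisher matrix. The outliers of that matrix are studied in \cite{wangyao}. In change-point terms, this is a single break at a known time. Two covariance matrices can be diagonalized simultaneously, whereas three in general cannot, so these results do not extend directly to several breaks or to drift.

Thresholds for estimating a fixed direction from heterogeneous samples are obtained in \cite{hong,behne}, and thresholds for models with several correlated views in \cite{ysl,dhl}. An averaged tensor square first appeared, to our knowledge, as the threshold of message passing in Gaussian multi-index models \cite{troiani}. Spectral methods with matrix-valued weights are developed for those models in \cite{defilippis,kmp}, and scalar weights are analyzed in \cite{kzm}. We borrow the idea of matrix-valued weights from this work. With time in the role of the response, its threshold coincides with our boundary for a prescribed covariance. In that literature the optimal weights depend on the model, and the threshold is in general an algorithmic one. We prove that for covariance breaks no test can go below it, we find its counterparts when the null covariance is unknown, and we attain them adaptively.

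\subsection{An overview of the results}

Throughout, the data are Gaussian and the rank and time profile of the change are fixed.

\begin{enumerate}
\item \textit{A phase transition for the sequential covariance process}\\
We combine the whitened increments of $\bfS_{n,t}$ with matrix-valued weights. For $y<1$ and a constant covariance, the smallest eigenvalue of the resulting matrix is asymptotically at least $1-y$, for every choice of weights. We show that it falls below $1-y$ for some weights if $\|\int\tD\otimes\tD\|>y/(1-y)$, and for none if the opposite strict inequality holds.

\item \textit{Optimal testing with an unknown covariance}\\
This transition is the detection boundary among all tests. Strictly above it, one test is consistent for every profile. Below it, the maximin power converges to an explicit value less than one. Since the general linear group is not amenable, the bound for all tests does not follow from invariance. We obtain it from an explicit pair of asymptotically least favorable priors.

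\item \textit{The spiked model with white noise}\\
For every $y>0$, we find the Gaussian limit of the log-likelihood ratios of subcritical time-varying spiked models. We deduce the boundary for a prescribed null covariance, and for the problem with unknown spikes posed in \cite{dp}. No initial sample is needed, subcritical spikes are allowed, and the directions may change.
\end{enumerate}

\subsection*{Organization}

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the limit theorems, and Section \ref{sec:tests} applies them to change-point testing. The proofs are in Section \ref{sec:proofs}, which begins with an outline. Auxiliary results are collected in Section \ref{sec:aux}. The appendices contain the log-determinant inequality and the proofs of the auxiliary results.

\section{The time-varying spiked covariance model}\label{sec:model}

Fix $M\in\mathbb N$. A \emph{profile} is a function $\Sigma$ from $(0,1]$ to the symmetric $M\times M$ matrices which is left-continuous, has right limits on $[0,1)$, and satisfies $\kappa^{-1}I\le\Sigma(t)\le\kappa I$ for some $\kappa$. Every profile is a uniform limit of step profiles. For an invertible $p\times p$ matrix $T$, let $\PR_{\Sigma,T}$ be the law of $X=(x_1,\dots,x_n)$, where the $x_i$ are independent centered Gaussian vectors with
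\begin{equation}\label{eq:model}
\cov(x_i)=T\begin{pmatrix}\Sigma(i/n)&0\\0&I_{p-M}\end{pmatrix}T^\top .
\end{equation}
For orthogonal $T$ this is the Gaussian case of the spiked model of \cite{dp}, in an unknown basis. For general $T$ it is a time-varying perturbation, of rank at most $M$, of the arbitrary covariance $TT^\top$. We write $\PR_0$ and $\E_0$ when $X$ has independent standard normal entries. We assume $p/n\to y\in(0,\infty)$, and for $y<1$ we set
\[
\beta=(1-y)/y .
\]
The sequential sample covariance matrix is $\bfS_{n,t}=n^{-1}\sum_{i\le nt}x_ix_i^\top$.

The absolute and relative deviations of a profile are
\[
\Delta(t)=\Sigma(t)-I,\qquad \tD(t)=\bar\Sigma^{-1/2}\Sigma(t)\bar\Sigma^{-1/2}-I,\qquad\text{where }\bar\Sigma=\int_0^1\Sigma(t)\,dt .
\]
Note that $\int\tD=0$. For bounded functions $A,B$ with values in the symmetric matrices, define
\[
\K(A,B)=\int_0^1A(t)\otimes B(t)\,dt,\qquad \K(A)=\K(A,A).
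\]
We identify this symmetric matrix with the map $Q\mapsto\int A(t)QB(t)\,dt$. The operator norm is $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We have
\[
\tr\K(A,B)^l=\int_{[0,1]^l}\tr\big(A(t_1)\cdots A(t_l)\big)\tr\big(B(t_1)\cdots B(t_l)\big)\,dt_1\cdots dt_l .
\]
Hence $\tr\K(A)^l\ge0$ for all $l$, and so $\|\K(A)\|$ is an eigenvalue of $\K(A)$. By the Cauchy--Schwarz inequality, $\|\K(A,B)\|^2\le\|\K(A)\|\|\K(B)\|$. If $\Psi$ is a positive multiple of some $\K(A)$, we put
\[
\sigma^2(\Psi)=\sum_{l\ge1}\frac{\tr\Psi^l}{2l}=\begin{cases}-\frac12\log\det(I-\Psi),&\|\Psi\|<1,\\ \infty,&\|\Psi\|\ge1.\end{cases}
\]

Finally, let $\mathcal S\subset\R^M$ be spanned by the vectors $v$ such that $\Sigma(t)v=av$ for all $t$, with $a$ not depending on $t$. These are the spikes that never change. Then $\Sigma(t)=\Sigma^{\mathcal S}\oplus\Sigma^\circ(t)$ on $\mathcal S\oplus\mathcal S^\perp$, with $\Sigma^{\mathcal S}$ constant. Put $\Delta^\circ=\Sigma^\circ-I$. Our three testing problems are governed by
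\begin{equation}\label{eq:psi}
\PA=y^{-1}\K(\Delta),\qquad \PB=y^{-1}\K(\Delta^\circ),\qquad \PC=\beta\,\K(\tD),
\end{equation}
where $\PB=0$ if $\mathcal S=\R^M$.

\section{Main results on the sequential covariance process}\label{sec:main}

Let $p<n$ and $d\in\mathbb N$. The whitened increments of the sequential covariance matrix are
\[
B_s=\bfS_{n,1}^{-1/2}\big(\bfS_{n,s/d}-\bfS_{n,(s-1)/d}\big)\bfS_{n,1}^{-1/2},\qquad 1\le s\le d .
\]
Let $\mathcal W_d$ be the set of tuples $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ of positive definite $d\times d$ matrices with $d^{-1}\sum_s\Gamma_s=I$. Our statistic is
\begin{equation}\label{eq:stat}
\Lambda_n(d)=\inf_{\Gamma\in\mathcal W_d}\lambda_{\min}\Big(\sum_{s=1}^dB_s\otimes\Gamma_s^{-1}\Big).
\end{equation}
It is a function of the row space of $X$ (see \eqref{eq:var}), so its law under $\PR_{\Sigma,T}$ does not depend on $T$.

\begin{theorem}\label{thm:eig}
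Let $y\in(0,1)$ and $X\sim\PR_{\Sigma,T}$.
\begin{enumerate}
\item[(a)] If $\|\PC\|<1$, in particular if the covariance is constant, then $\Lambda_n(d)\ge1-y-\op$ for every $d$.
\item[(b)] If $\|\PC\|>1$, then for every sufficiently large $d$ there is $\varepsilon>0$ such that $\PR(\Lambda_n(d)\le1-y-\varepsilon)\to1$.
\end{enumerate}
\end{theorem}

The second result describes all the information in the data when the noise is white and the basis is unknown. Let $\QQ_\Sigma$ be the average of $\PR_{\Sigma,O}$ over Haar distributed orthogonal matrices $O$, and let $L_n(\Sigma)=d\QQ_\Sigma/d\PR_0$.

\begin{theorem}\label{thm:lr}
Let $y\in(0,\infty)$, and let $\Sigma_1,\dots,\Sigma_r$ be profiles whose deviations $\Delta_j=\Sigma_j-I$ satisfy $\|\K(\Delta_j)\|<y$. Under $\PR_0$, the vector $(\log L_n(\Sigma_j))_{j\le r}$ converges in distribution to a Gaussian vector with covariances
\[
\mathcal K_{jk}=-\tfrac12\log\det\big(I-y^{-1}\K(\Delta_j,\Delta_k)\big)
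\]
and means $-\mathcal K_{jj}/2$. In particular, $\QQ_{\Sigma_j}$ and $\PR_0$ are mutually contiguous.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item For constant profiles, the condition in Theorem \ref{thm:lr} is $\|\Delta_j\|<\sqrt y$, and $\mathcal K$ is the covariance found in \cite{omh1,omh2}. For varying profiles, the likelihood ratio is in general not a function of the eigenvalues of $\bfS_{n,1}$.
\item For fixed $d$ and a given accuracy, the infimum in \eqref{eq:stat} can be restricted to a finite set of weights that does not depend on $n$; see the proof of Theorem \ref{thm:eig}(a). The size of this set grows quickly with $d$.
\end{enumerate}
\end{remark}

\section{Optimal change-point tests for large covariance matrices}\label{sec:tests}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. In each problem below, the alternative is a family of laws with a given profile $\Sigma$. The \emph{maximin power} $\pi_n(\Sigma)$ is the supremum, over all randomized tests of level $\alpha$ on the whole null hypothesis, of the infimum of the power over this family. These tests may depend on $\Sigma$. We call a test \emph{adaptive} if it depends on neither $M$ nor $\Sigma$, and \emph{consistent} if its power tends to one uniformly over the family. Let $j_n\to\infty$ be any sequence of integers.

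\subsection{Testing for breaks with an unknown covariance matrix}

Our main problem is
\begin{equation}\tag{C}\label{probC}
H_0:\ \cov(x_1)=\dots=\cov(x_n)\quad\text{vs.}\quad H_1:\ X\sim\PR_{\Sigma,T}\text{ for some invertible }T,
\end{equation}
where the common covariance under $H_0$ is any positive definite matrix. Let $q_{n,d}$ be the largest number with $\PR_0(\Lambda_n(d)<q_{n,d})\le\alpha2^{-d}$. It can be found by simulation. We reject $H_0$ whenever
\begin{equation}\label{eq:test}
\Lambda_n(d)<q_{n,d}\quad\text{for some }d\le j_n .
\end{equation}

\begin{theorem}\label{thm:C}
Let $y\in(0,1)$, and consider problem \eqref{probC}.
\begin{enumerate}
\item[(a)] The adaptive test \eqref{eq:test} has level $\alpha$ for all $n>p$. It is consistent for every profile with $\|\PC\|>1$.
\item[(b)] For every profile, $\pi_n(\Sigma)\to\Phi(\sigma(\PC)-z_\alpha)$. In particular, a consistent test of level $\alpha$ exists if and only if
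\[
\Big\|\int_0^1\tD(t)\otimes\tD(t)\,dt\Big\|\ge\frac y{1-y}.
\]
\end{enumerate}
\end{theorem}

On the boundary itself, the consistent test that we construct depends on $\Sigma$.

\subsection{Testing for breaks in the presence of white noise}

If the null covariance is prescribed, whitening reduces it to the identity, and the problem is
\begin{equation}\tag{A}\label{probA}
H_0:\ X\sim\PR_0\quad\text{vs.}\quad H_1:\ X\sim\PR_{\Sigma,O}\text{ for some orthogonal }O .
\end{equation}
If the noise is white and the spikes are unknown, as in \cite[Section 4.2]{dp}, the same alternative is tested against
\begin{equation}\tag{B}\label{probB}
H_0:\ X\sim\PR_{\Sigma_0,O}\text{ for some constant profile }\Sigma_0\text{ and some orthogonal }O .
\end{equation}

\begin{theorem}\label{thm:AB}
Let $y\in(0,\infty)$.
\begin{enumerate}
\item[(a)] In problem \eqref{probA}, there is an adaptive randomized test of level $\alpha$ which is consistent whenever $\|\PA\|>1$. For every profile, $\pi_n(\Sigma)\to\Phi(\sigma(\PA)-z_\alpha)$.
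\item[(b)] In problem \eqref{probB}, there is an adaptive randomized test which has level $\alpha$ under every constant covariance, spiked or not, and is consistent whenever $\|\PB\|>1$. If $\|\PB\|<1$, then $\limsup_n\pi_n(\Sigma)\le\Phi(\sigma(\PB)-z_\alpha)<1$.
\end{enumerate}
\end{theorem}

In problem \eqref{probB} we determine the boundary, but not the exact power below it.

\subsection{Examples and comparison with scalar weights}

The statistics in \cite{dp} are built from the extreme eigenvalues of $\bfS_{n,t}$. This matrix has the form $\bfS_w=n^{-1}\sum_iw_ix_ix_i^\top$. The next result shows that outliers of such matrices are governed by a quantity that can be smaller than $\|\K(A)\|$, namely
\[
\mu(A)=\max_{\|v\|=1}\int_0^1\big(v^\top A(t)v\big)^2dt=\max_{\|v\|=1}\big\langle vv^\top,\K(A)(vv^\top)\big\rangle .
\]

\begin{proposition}\label{prop:scalar}
Let $w_1,\dots,w_n\in[-1,1]$ be deterministic weights, which may depend on $n$. Then $\lambda(X)\le\E_0\lambda(X)+\op$ in each of the following cases:
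\begin{enumerate}
\item[(a)] $\lambda(X)=\lambda_{\max}(\bfS_w)$, $X\sim\PR_{\Sigma,O}$ with $O$ orthogonal, and $\mu(\Delta)<y$;
\item[(b)] $\lambda(X)=\lambda_{\max}(\bfS_{n,1}^{-1}\bfS_w)$, $X\sim\PR_{\Sigma,T}$, $y<1$, and $\beta\mu(\tD)<1$.
\end{enumerate}
\end{proposition}

Replacing $w$ by $-w$ gives the corresponding statement for the smallest eigenvalue.

\begin{remark}\leavevmode
\begin{enumerate}
\item \textit{Changes in size.} Let $\Sigma$ be diagonal, with entries that jump from $a_k$ to $a_k'$ at time $t^\star$, as in \cite{dp}. The boundary in \eqref{probB} is
\[
\max_{k:\,a_k\ne a_k'}\big\{t^\star(a_k-1)^2+(1-t^\star)(a_k'-1)^2\big\}=y .
\]
\item \textit{Changes in direction.} Let $\Delta(t)=\theta v(t)v(t)^\top$, where the unit vector $v(t)\in\R^2$ turns by an angle $\phi\in(0,\pi/2]$ at time $1/2$. The population eigenvalues never change, and the boundary in \eqref{probB} is $\theta^2(1+\cos^2\phi)=2y$.
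\item \textit{One break, unknown covariance.} Let $\Sigma$ jump from $\Sigma_-$ to $\Sigma_+$ at $t^\star$, and let $m_k$ be the eigenvalues of $\Sigma_-^{-1}\Sigma_+$. Then
\[
\|\K(\tD)\|=\max_k\frac{t^\star(1-t^\star)(m_k-1)^2}{(t^\star+(1-t^\star)m_k)^2}.
\]
This gives the threshold for spiked Fisher matrices \cite{wangyao,jo}. By Theorem \ref{thm:C}, tests that are not invariant cannot lower it, and not knowing $t^\star$ does not raise it.
\item \textit{A drifting spike.} Let $\Delta(t)=\theta v(t)v(t)^\top$ with $\theta>0$ and $v(t)=(\cos\pi t,\sin\pi t)^\top$, and put $\tau=\theta/(2+\theta)$. Then $\|\K(\tD)\|=\tau^2$ and $\mu(\tD)=\tau^2/2$. If $1/3\le y<1/2$, the test \eqref{eq:test} is consistent for large $\theta$, whereas Proposition \ref{prop:scalar}(b) applies for every $\theta$.
\item \textit{An unbounded gap.} Let $\gamma_1,\dots,\gamma_r$ be anticommuting real symmetric matrices with $\gamma_j^2=I$, and let $0<\tau<1$. Let $\Delta$ take the values $\pm\tau\gamma_j$ on $2r$ intervals of equal length. Then $\Delta=\Delta^\circ=\tD$ and $\|\K(\Delta)\|=\tau^2$, with eigenvector $I$. Since $\|\sum_jc_j\gamma_j\|^2=\sum_jc_j^2$, we have $\mu(\Delta)=\tau^2/r$.
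\end{enumerate}
\end{remark}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Outline and notation}

Theorem \ref{thm:lr} is proved by a truncated second moment method, as in \cite{banks,pwbm}, combined with the conditioning argument of \cite{janson}; see \cite{banerjeema} for its use in spiked models. The main difficulty is to show that large overlaps between two copies of the signal space are negligible all the way up to the boundary. The overlap is a matrix and the values of $\Sigma$ do not commute, so this cannot be reduced to a scalar inequality. Theorem \ref{thm:ineq} resolves it. For Theorem \ref{thm:eig}, the lower bound comes from an inequality for free projections, and the outlier from an explicit trial vector.

\paragraph*{The row space.} Let $p<n$. Let $H=X^\top(XX^\top)^{-1}X$ be the projection onto the row space of $X$, and put $J=(n/p)H-I$. Given $d$, let $E_s$ be the coordinate projection of $\R^n$ onto the indices $i$ with $i/n\in((s-1)/d,s/d]$. A \emph{step function} $D$ takes a symmetric $k\times k$ value $D_s$ on each of these $d$ intervals. It is \emph{centered} if $\int D=0$. We associate with it the operator
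\[
\D=\sum_sE_s\otimes D_s,\qquad \D F=\sum_sE_sFD_s\quad(F\in\R^{n\times k}).
\]
The matrices $H$ and $J$ act on $\R^{n\times k}$ by left multiplication. The matrix $e=X^\top(XX^\top)^{-1/2}$ maps $\R^p$ isometrically onto the row space, and $B_s=e^\top E_se$. Hence, with $\G=\sum_sE_s\otimes\Gamma_s$,
\begin{equation}\label{eq:var}
\lambda_{\min}\Big(\sum_sB_s\otimes\Gamma_s^{-1}\Big)=\min\big\{\langle F,\G^{-1}F\rangle:\ HF=F,\ \|F\|_F=1\big\}.
\end{equation}
For a centered step function $D$, define
\[
Z_{n,l}(D)=\tr(J\D)^l-\E_0\tr(J\D)^l,\qquad Z_n^{m}(D)=\sum_{l=1}^m\frac{Z_{n,l}(D)}{2l}.
\]
The \emph{block average} of $\tD$ is the centered step function $D$ whose values are the averages of $\tD$ over the $d$ intervals. It satisfies $\K(\tD,D)=\K(D)$, and it converges to $\tD$ in $L^2$ as $d\to\infty$. For this $D$, Lemma \ref{lem:clt} gives the convergence in distribution
\begin{equation}\label{eq:shift}
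Z_n^m(D)\to\begin{cases}\mathcal N(0,v)&\text{under }\PR_0,\\ \mathcal N(v,v)&\text{under }\PR_{\Sigma,T},\end{cases}\qquad v=\sum_{l=1}^m\frac{\tr(\beta\K(D))^l}{2l}.
\end{equation}

\paragraph*{Padding.} To use these statistics when the noise is white, fix an integer $c>y$ and append $(c-1)n$ simulated standard normal columns to $X$. If $X\sim\PR_{\Sigma,O}$ with $O$ orthogonal, the padded matrix is again of the form \eqref{eq:model}. Its aspect ratio tends to $y/c$, so that $\beta$ becomes $\beta_c=(c-y)/y$. Its profile is $\Sigma(ct)$ for $t\le1/c$ and $I$ afterwards. The relative deviation of this profile is
\[
\tD^{(c)}(t)=\Delta(ct)1\{t\le1/c\}+O(1/c),
\]
uniformly in $t$. Consequently, for any two profiles,
\begin{equation}\label{eq:pad}
\beta_c\K\big(\tD_1^{(c)},\tD_2^{(c)}\big)\to y^{-1}\K(\Delta_1,\Delta_2),\qquad c\to\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lr}}

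The key step is the following bound.

\begin{proposition}\label{prop:second}
If $\|\PA\|<1$, there are functions $0\le\tilde L_n\le L_n(\Sigma)$ of $X$ such that $\E_0\tilde L_n\to1$ and $\limsup_n\E_0\tilde L_n^2\le\det(I-\PA)^{-1/2}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lr}]
Let $\tilde L_{n,j}$ be the truncation of $L_n(\Sigma_j)$. It differs from $L_n(\Sigma_j)$ by $o(1)$ in $L^1(\PR_0)$. Pad the data, which does not change the likelihood ratios. Let $D_j$ be the block average of $\tD_j^{(c)}$, and compute $\zeta_{n,j}=Z^m_{cn}(D_j)$ from the padded data. By Lemma \ref{lem:clt}, under $\PR_0$ the vector $(\zeta_{n,j})_j$ converges to a centered Gaussian vector $(\zeta_j)_j$ with covariances
\[
v_{jk}=\sum_{l\le m}\frac{\tr(\beta_c\K(D_j,D_k))^l}{2l}.
\]
By \eqref{eq:pad}, $v_{jk}\to\mathcal K_{jk}$ if we let $d$, then $c$, then $m$ tend to infinity.

Consider a subsequence along which $(\tilde L_{n,j})_j$ converges in distribution to some $(L_j)_j$. For fixed $c,d,m$, the convergence holds jointly with $(\zeta_{n,j})_j$ along a further subsequence. Let $h$ be bounded and continuous. Uniform integrability and \eqref{eq:shift} give
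\[
\E[L_jh(\zeta_j)]=\lim\E_{\QQ_{\Sigma_j}}h(\zeta_{n,j})=\E\big[e^{\zeta_j-v_{jj}/2}h(\zeta_j)\big].
\]
Thus $\E[L_j\mid\zeta_j]=e^{\zeta_j-v_{jj}/2}$. By Fatou's lemma and Proposition \ref{prop:second}, $\E L_j^2\le e^{\mathcal K_{jj}}$. Therefore
\[
\E\big(L_j-e^{\zeta_j-v_{jj}/2}\big)^2\le e^{\mathcal K_{jj}}-e^{v_{jj}} .
\]
Letting $(v_{jk})$ tend to $(\mathcal K_{jk})$ identifies the law of $(L_j)_j$ as the asserted lognormal law. Mutual contiguity follows from Le Cam's first lemma \cite[Chapter 6]{vdv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:second}]
For an $M\times M$ matrix $R$ with $\|R\|<1$, put
\[
\varrho(R)=-\log\det(I-R^\top R)\ge\|R\|_F^2,\qquad R^\sharp=R(I-R^\top R)^{-1}.
\]
We use a classical fact \cite[Chapter 7]{eaton}. If $V,V'$ are independent and uniform among the $q\times M$ matrices with orthonormal columns, and $q\ge2M$, then $V^\top V'$ has density
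\begin{equation}\label{eq:corner}
c_q\exp\big\{-\tfrac12(q-2M-1)\varrho(R)\big\}1\{\|R\|<1\},\qquad c_q\sim(q/2\pi)^{M^2/2}.
\end{equation}
Write $\varphi=\|\K(\Delta)\|<y$. In this proof, $C$ denotes constants that depend only on $\kappa$ and $M$.

\paragraph*{Truncation.} Let $g$ be the density, with respect to the standard Gaussian law on $\R^{n\times M}$, of a matrix $U$ with independent rows $u_i\sim\mathcal N(0,\Sigma(i/n))$. Then $L_n(\Sigma)=\E_Vg(X^\top V)$, where $V$ is uniform with $q=p$. Let $\delta\in(0,1/2)$, to be chosen below. Partition $(0,1]$ into finitely many half-open intervals such that, on the $s$th one, $\Sigma$ is within $\delta$ of one of its values $\Sigma^{(s)}$. Let $U_s$ consist of the $n_s$ rows of $U$ that belong to this interval, and put
\[
\omega_s=n_s/n,\qquad\hat\Gamma_s=U_s^\top U_s/n_s,\qquad\mathcal G=\big\{U:\ \|\hat\Gamma_s-\Sigma^{(s)}\|\le2\delta\text{ for all }s\big\}.
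\]
Define $\tilde L_n=\E_V(g1_{\mathcal G})(X^\top V)$. By the law of large numbers, $\E_0\tilde L_n\to1$. Moreover, $\E_0\tilde L_n^2=\E\,b(R)$, where $R$ has the density \eqref{eq:corner} with $q=p$, and
\[
b(R)=\E\big[(g1_{\mathcal G})(U)\,(g1_{\mathcal G})(U')\big].
\]
Here the pairs of rows $(u_i,u_i')$ are independent and jointly Gaussian, with standard marginals and $\E u_iu_i'^\top=R$.

\paragraph*{Small overlaps.} Let $\|R\|\le\eta$. If $\eta$ is small in terms of $\kappa$, we may drop the indicators and evaluate the Gaussian integral. With $\Delta_i=\Delta(i/n)$,
\[
b(R)\le\prod_{i=1}^n\det(I-\Delta_iR\Delta_iR^\top)^{-1/2}\le\exp\Big\{\frac12\sum_{i=1}^n\langle R,\Delta_iR\Delta_i\rangle+Cn\|R\|^4\Big\}.
\]
We have $p^{-1}\sum_i\Delta_i\otimes\Delta_i\to\PA$. Fix $\eta$ so small that also $\varphi+2C\eta^2<y$. After the substitution $R=Q/\sqrt p$, the product of this bound and \eqref{eq:corner} is dominated by a fixed Gaussian function of $Q$. Hence
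\[
\limsup_n\E\big[b(R)1\{\|R\|\le\eta\}\big]\le(2\pi)^{-M^2/2}\int e^{-\langle Q,(I-\PA)Q\rangle/2}dQ=\det(I-\PA)^{-1/2}.
\]
Note that $\eta$ does not depend on $\delta$.

\paragraph*{Large overlaps.} Let $g^*$ be the analogue of $g$ for the step profile with values $\Sigma^{(s)}$. On $\mathcal G$ we have $\|U\|_F^2\le Cn$, and so $g\le e^{C\delta n}g^*$. It follows that
\[
b(R)\le e^{C\delta n}\,\E^*\big[\mathcal M_R(U,U')1_{\mathcal G}(U)1_{\mathcal G}(U')\big].
\]
Under $\E^*$, the matrices $U$ and $U'$ are independent with density $g^*$. The function $\mathcal M_R$ is the ratio of the correlated Gaussian density to the product of its marginals:
\[
2\log\mathcal M_R(U,U')=n\varrho(R)+\big\langle R^\sharp,\ 2U^\top U'-U^\top UR-RU'^\top U'\big\rangle .
\]
Under $\E^*$ we have $U_s=\sqrt{n_s}\,V_s\hat\Gamma_s^{1/2}$, where $V_s$ is uniform with orthonormal columns and independent of $\hat\Gamma_s$. The same holds for $U'_s$. The matrices $R_s=V_s^\top V_s'$ are independent of each other and of all $\hat\Gamma_s,\hat\Gamma_s'$. They have the densities \eqref{eq:corner} with $q=n_s$, and
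\[
U^\top U'=n\sum_s\omega_s\hat\Gamma_s^{1/2}R_s\hat\Gamma_s'^{1/2}.
\]
Apply Theorem \ref{thm:ineq}(b) with $\Gamma_s=\hat\Gamma_s/(1-\delta)$ and $\Gamma'_s=\hat\Gamma'_s/(1-\delta)$, and multiply by $n(1-\delta)$. For $U,U'\in\mathcal G$ and large $n$, the norm in that theorem is at most $\varphi+C\delta$. We obtain
\[
2\log\mathcal M_R(U,U')\le n(\varphi+C\delta)\varrho(R)+(1-\delta)\sum_sn_s\varrho(R_s).
\]
By \eqref{eq:corner}, $\E^*\exp\{(1-\delta)n_s\varrho(R_s)/2\}\le Cc_{n_s}$ as soon as $\delta n_s\ge2M+1$. Since $\varrho(R)\ge\eta^2$ when $\|R\|>\eta$, we conclude for $C\delta<y-\varphi$ that
\[
\E\big[b(R)1\{\|R\|>\eta\}\big]\le\exp\Big\{C\delta n-\frac n2(y-\varphi-C\delta)\eta^2+o(n)\Big\}.
\]
This tends to zero if $\delta$ is small enough.
\end{proof}

\subsection{Least favorable priors}\label{sec:lfp}

Let $y<1$ and $\|\PC\|<1$. Consider the two profiles
\[
\Sigma_1=(1-y)(I+\tD),\qquad\Sigma_2=(1-y)I .
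\]
A constant congruence of the profile can be absorbed in $T$. Hence $\QQ_{\Sigma_1}$ is a mixture of laws from the alternative in \eqref{probC}, and $\QQ_{\Sigma_2}$ is a mixture of laws from the null hypothesis. We have $\Delta_1=(1-y)\tD-yI$ and $\Delta_2=-yI$. Since $\int\tD=0$,
\[
y^{-1}\K(\Delta_1)=yI+(1-y)\PC,\qquad y^{-1}\K(\Delta_1,\Delta_2)=y^{-1}\K(\Delta_2)=yI .
\]
Thus Theorem \ref{thm:lr} applies to both profiles, and
\[
\mathcal K_{11}-2\mathcal K_{12}+\mathcal K_{22}=-\tfrac12\log\det(I-\PC)=\sigma^2(\PC).
\]
By Le Cam's third lemma,
\begin{equation}\label{eq:lfp}
\log\frac{d\QQ_{\Sigma_1}}{d\QQ_{\Sigma_2}}\to\mathcal N\big(-\tfrac12\sigma^2(\PC),\sigma^2(\PC)\big)\quad\text{in distribution under }\QQ_{\Sigma_2}.
\end{equation}
Moreover, $H$ has the same law under $\PR_{\Sigma,T}$ as under $\QQ_{\Sigma_1}$. Therefore
\begin{equation}\label{eq:contig}
\text{the law of $H$ under $\PR_{\Sigma,T}$ is contiguous to its law under $\PR_0$.}
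\end{equation}

\subsection{Proof of Theorem \ref{thm:eig}}

\begin{proof}[Proof of part (a)]
By \eqref{eq:contig}, we may work under $\PR_0$, where $H$ is a uniform projection of rank $p$. Let $\varepsilon\in(0,1-y)$. For $\Gamma\in\mathcal W_d$, the weight $\Gamma^\varepsilon=(\Gamma+\varepsilon I)/(1+\varepsilon)$ is in $\mathcal W_d$, and $\Gamma_s^{-1}\ge(1+\varepsilon)^{-1}(\Gamma_s^\varepsilon)^{-1}$. The weights $\Gamma^\varepsilon$ lie in a compact subset of $\mathcal W_d$, on which \eqref{eq:var} is a Lipschitz function of the weight, uniformly in $n$. So it suffices to bound \eqref{eq:var} from below for a fixed $\Gamma$.

Regard $\Gamma$ as a step function, and note that $\Gamma\le dI$. Choose $\eta>0$ and a continuous function $\Gamma^+$ on $[0,1]$ with $\int\Gamma^+\le(1+\varepsilon)I$ and $\Gamma^+(t)\ge\Gamma(t')$ for $|t-t'|\le\eta$. One can take $\Gamma^+=(1-\chi)\Gamma+\chi\,dI$, where the cutoff $\chi$ equals one near the jumps. Choose a continuous function $f$ that vanishes on $[0,1-y-\varepsilon]$ and equals one on $[1-y-\varepsilon/2,1]$.

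As in \cite{collinsmale}, we realize the model through Gaussian matrices. Let $G_1,G_2$ be independent $n\times n$ GOE matrices, normalized to have the semicircle law on $[-2,2]$ as their limit. Let $q$ be the distribution function of that law. Work in an eigenbasis of $G_1$, ordered by increasing eigenvalues. We may take $H$ to be the projection onto the top $p$ eigenvectors of $G_2$. By Wigner's theorem, the $i$th smallest eigenvalue of $q(G_j)$ is $i/n+\op$, uniformly in $i$. So with probability tending to one,
\begin{equation}\label{eq:goe}
f(q(G_2))H=H,\qquad\G^{-1}\ge\Gamma^+(q(G_1))^{-1}.
\end{equation}

By Schultz's theorem \cite{schultz}, the norm of every polynomial in $(G_1,G_2)$ converges almost surely to its norm at a pair $(s_1,s_2)$ of free semicircular elements. This extends to matrix coefficients, because injective $*$-homomorphisms of $C^*$-algebras are complete isometries. It extends to continuous functions of $G_1$ and of $G_2$ by polynomial approximation.

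The elements $u_j=q(s_j)$ are free and uniformly distributed on $[0,1]$. Put $h=1_{[1-y-\varepsilon,1]}(u_2)$ and $a=(1-y-\varepsilon)/(1+\varepsilon)$. Since $f(u_2)=hf(u_2)$, Lemma \ref{lem:free} gives
\[
f(u_2)\big(\Gamma^+(u_1)^{-1}-a\big)f(u_2)\ge0 .
\]
Hence the smallest eigenvalue of the same expression in $q(G_1),q(G_2)$ is at least $-\op$. By \eqref{eq:goe}, the minimum in \eqref{eq:var} is at least $a-\op$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $D$ be the block average of $\tD$, and put $\varphi=\|\K(D)\|$ and $\psi=\beta\varphi$. For all large $d$ we have $d\ge M$ and $\psi>1$. Choose $\vartheta\in(\psi^{-1},\psi^{-1/2})$ and put $\Gamma=I+\vartheta D$. This weight is positive definite because $I+D>0$ and $\vartheta<1$. Since $\Gamma\oplus I_{d-M}\in\mathcal W_d$, it suffices to bound \eqref{eq:var} from above for $\Gamma$.

We use the notation of Lemma \ref{lem:iso}. Let $Q$ satisfy $\K(D)Q=\varphi Q$ and $\|Q\|_F=1$. Define $n\times M$ matrices
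\[
F_0=\hat UQ,\qquad Y_0=\vartheta(\D F_0-\varphi F_0),\qquad Y_l=(\vartheta\D J_0)^lY_0 .
\]
Then $HF_0=F_0$ and $\|F_0\|_F=1$. By \eqref{eq:lln}, $\hat U^\top\D F_0\conp\K(\tD,D)Q=\varphi Q$, so that $\hat U^\top Y_0\conp0$. Together with Lemma \ref{lem:iso}(ii), this shows that $\hat U^\top Y_l\conp0$ and $\hat U^\top J_0Y_l\conp0$ for all $l\ge0$. Parts (i) and (iii) of that lemma now give
\begin{equation}\label{eq:Y}
JY_l=J_0Y_l+\op,\qquad\langle F_0,Y_l\rangle=\op,\qquad\|Y_l\|_F\le C\rho^l+\op,
\end{equation}
where $\rho=\vartheta\sqrt\psi<1$ and $C$ does not depend on $l$.

Fix $m$, and put $Y=\sum_{l<m}Y_l$ and $a=1+\vartheta\varphi$. The trial vector is
\[
F=aF_0+(n/p)HY=aF_0+Y+JY .
\]
It satisfies $HF=F$, $\langle F,F_0\rangle=a+\op$ and $\|F\|_F\le C+\op$, with $C$ independent of $m$. By \eqref{eq:Y},
\[
\G(F_0+JY)=aF_0+Y_0+JY+\sum_{l=1}^mY_l+\op=F+Y_m+\op .
\]
Since $HJ=(n/p-1)H$, we also have $H(F_0+JY)=F_0+(1-p/n)(F-aF_0)$. Combining the two identities, and using $1-(1-y)a=-y(\vartheta\psi-1)$, we obtain
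\[
H\G^{-1}F-(1-y)F=-y(\vartheta\psi-1)F_0-H\G^{-1}Y_m+\op .
\]
Taking the inner product with $F$ yields
\[
\langle F,\G^{-1}F\rangle-(1-y)\|F\|_F^2\le-ay(\vartheta\psi-1)+C\rho^m+\op .
\]
As $\vartheta\psi>1$, the constant on the right is negative for large $m$. The assertion follows from \eqref{eq:var} and the bound on $\|F\|_F$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:tests}}

\begin{proof}[Proof of Theorem \ref{thm:C}]
(a) Under every constant covariance, $\Lambda_n(d)$ has the same law as under $\PR_0$. The level is therefore at most $\sum_d\alpha2^{-d}=\alpha$. By Theorem \ref{thm:eig}(a), $\liminf_nq_{n,d}\ge1-y$ for each $d$. Consistency follows from Theorem \ref{thm:eig}(b). The power does not depend on $T$.

(b) Consider the level $\alpha$ test that rejects for large values of $Z_n^m(D)$, where $D$ is the block average of $\tD$. Its size and power do not depend on $T$. By \eqref{eq:shift}, its power tends to $\Phi(\sqrt v-z_\alpha)$ if $v>0$. If $v=0$, the trivial test has this power. Letting $d$ and then $m$ tend to infinity gives $\liminf\pi_n(\Sigma)\ge\Phi(\sigma(\PC)-z_\alpha)$. This completes the proof when $\|\PC\|\ge1$.

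Now let $\|\PC\|<1$. A test of level $\alpha$ rejects with probability at most $\alpha$ under $\QQ_{\Sigma_2}$, and its least power is at most its power under $\QQ_{\Sigma_1}$. The Neyman--Pearson lemma and \eqref{eq:lfp} give the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AB}(a)]
Enumerate the pairs $(c,d)\in\mathbb N^2$. For the $j$th pair, if $j\le j_n$ and $cn>p$, compute $\Lambda_{cn}(d)$ from the padded data and compare it with its null quantile of order $\alpha2^{-j}$. Reject if any of these statistics is below its quantile. If $\|\PA\|>1$, then $\beta_c\|\K(\tD^{(c)})\|>1$ for some $c$ by \eqref{eq:pad}, and Theorem \ref{thm:eig} gives consistency.

The lower bound on $\pi_n(\Sigma)$ follows as in the previous proof, from \eqref{eq:shift} for the padded data and \eqref{eq:pad}. The upper bound follows from Theorem \ref{thm:lr} and the Neyman--Pearson lemma.
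\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AB}(b)]
We may assume that $\mathcal S$ is spanned by the first $M_0$ coordinates. For the upper bound on the power, test the null profile $\Sigma^{\mathcal S}\oplus I$ against $\Sigma$, with $O=I_{M_0}\oplus O'$. The first $M_0$ rows of $X$ are independent of the others and have the same law under both hypotheses. The other rows form problem \eqref{probA} with profile $\Sigma^\circ$, so part (a) applies.

\paragraph*{The test.} Enumerate the pairs $(c,D)$, where $c\in\mathbb N$ and $D$ is a centered step function with rational entries, of any size and with any number of steps. Consider the $j$th pair, with $cn>p$. Let $Z$ be $Z_{cn,l}(D)$ computed from $X$ after padding. Let $Z^*$ be the same statistic computed from $X\mathcal O$ after an independent padding, where $\mathcal O$ is an independent Haar orthogonal $n\times n$ matrix. Let $p_{j,l}$ be the conditional probability of $Z^*\ge Z$, given $X$ and $Z$. Reject if
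\[
p_{j,l}\le\alpha_{j,l}:=\alpha2^{-j-1}l^{-2}\quad\text{for some }j,l\le j_n .
\]
Under any constant covariance, $Z$ and $Z^*$ are independent and identically distributed given $XX^\top$. So each $p_{j,l}$ is a valid $p$-value, and the level is at most $\sum\alpha_{j,l}\le\alpha$.

\paragraph*{Consistency.} Let $\|\PB\|>1$ and $\bar\Delta^\circ=\int\Delta^\circ$. We claim that
\begin{equation}\label{eq:strict}
\|\bar\Delta^\circ\|^2<\|\K(\Delta^\circ)\| .
\end{equation}
Let $v$ be a unit eigenvector of $\bar\Delta^\circ$ whose eigenvalue $a$ has maximal modulus. Then
\[
a^2\le\int(v^\top\Delta^\circ v)^2=\big\langle vv^\top,\K(\Delta^\circ)(vv^\top)\big\rangle\le\|\K(\Delta^\circ)\| .
\]
If equality held throughout, then $\K(\Delta^\circ)(vv^\top)=a^2vv^\top$. Taking traces would give $\int\|\Delta^\circ v\|^2=a^2$, hence $\int\|\Delta^\circ v-av\|^2=0$. By left-continuity $v$ would belong to $\mathcal S$, which is impossible. This proves \eqref{eq:strict}.

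Under the alternative, $X\mathcal O$ follows the constant profile $\bar\Sigma$ in the sense of Section \ref{sec:aux}. Indeed, its noise part $N\mathcal O$ is standard Gaussian and independent of its signal part $\mathcal O^\top U$, which is uniformly distributed given $U^\top U$. Lemma \ref{lem:clt} therefore applies to both $Z$ and $Z^*$. Let $A_1$ and $A_2$ be the relative deviations of the padded versions of $\Sigma^\circ$ and of $\int\Sigma^\circ$. The contributions of $\mathcal S$ to the two limiting means coincide. So these means differ by $\tr\Psi_1^l-\tr\Psi_2^l$, and the common limiting variance is $2l\tr\Psi_3^l$, where
\[
\Psi_1=\beta_c\K(A_1,D),\qquad\Psi_2=\beta_c\K(A_2,D),\qquad\Psi_3=\beta_c\K(D).
\]
Take $c$ large and then $D$ close to $A_1$ in $L^2$. By \eqref{eq:pad}, $\Psi_1$ and $\Psi_3$ are close to $\PB$, and $\Psi_2$ is close to $y^{-1}\bar\Delta^\circ\otimes\bar\Delta^\circ$. By \eqref{eq:strict} and $\|\PB\|>1$, we can thus fix $j$ so that $\|\Psi_1\|>\max(\|\Psi_2\|,\|\Psi_3\|^{1/2})$. Then
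\[
\tau_l=\frac{\tr\Psi_1^l-\tr\Psi_2^l}{(2l\tr\Psi_3^l)^{1/2}}
\]
grows exponentially along even $l$. Let $x$ be the midpoint of the two limiting means. If $p_{j,l}>\alpha_{j,l}$, then $Z<x$ or $\PR(Z^*\ge x\mid X)>\alpha_{j,l}$. Markov's inequality gives
\[
\limsup_n\PR(\text{no rejection})\le(1+\alpha_{j,l}^{-1})\,\Phi(-\tau_l/2).
\]
The right-hand side tends to zero along even $l$. The power does not depend on $O$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
By invariance, take $O=I$ in (a), and $T=I$ and $\bar\Sigma=I$ in (b). Let $U^\top$ be the first $M$ rows of $X$, and $N$ the remaining ones. For a unit vector $v\in\R^M$, let $X_v$ have the rows $v^\top U^\top$ and $N$. The variational formula for the largest eigenvalue gives $\lambda(X)=\max_v\lambda(X_v)$.

The matrix $X_v$ is of the form \eqref{eq:model} in dimension $p-M+1$, with the scalar profile $v^\top\Sigma v$. By Theorem \ref{thm:lr} in case (a), and by \eqref{eq:contig} in case (b), the law of $\lambda(X_v)$ is contiguous to its null law. Under the null law, the variance of $\lambda(X_v)$ is $O(1/n)$, by the Poincar\'e inequality on Gaussian space or on $SO(n)$. Its null mean is at most $\E_0\lambda(X)$. Hence $\lambda(X_v)\le\E_0\lambda(X)+\op$ for each $v$.

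It remains to see that $v\mapsto\lambda(X_v)$ has a Lipschitz constant that is bounded in probability, so that a finite net suffices. In (a) this follows from $\|X\|^2=O_\PR(n)$. In (b), $\lambda(X_v)$ is the maximum of $\sum_iw_iF_i^2$ over unit vectors $F$ in the row space of $X_v$. This space is the orthogonal sum of the row space of $N$ and the span of $U_\perp v$, where $U_\perp$ is the residual of $U$ after projection onto the former. Finally, $U_\perp^\top U_\perp/n\conp(1-y)I$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

The three lemmas of this section are proved in Appendix \ref{app:aux}. The first is the source of the constant $1-y$.

\begin{lemma}\label{lem:free}
In a von Neumann algebra with a faithful normal tracial state $\tau$, let $h$ be a projection with $0<\tau(h)<1$ which is free from a unital $C^*$-subalgebra $\mathcal A$. Let $\gamma$ be a positive invertible $k\times k$ matrix over $\mathcal A$ whose entrywise trace is at most $cI$. Then $h\gamma^{-1}h\ge c^{-1}(1-\tau(h))h$.
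\end{lemma}

For the other two lemmas, let $y\in(0,1)$. We say that $X$ \emph{follows} the profile $\Sigma$ if $X=T\binom{U^\top}{N}$, where $T$ is invertible, $N$ is a standard Gaussian $(p-M)\times n$ matrix independent of $U$, and the rows of $U$ satisfy $n^{-1}\sum_{i\le nt}u_iu_i^\top\conp\int_0^t\Sigma$ for all $t$. This holds under $\PR_{\Sigma,T}$. With $\hat U=U(U^\top U)^{-1/2}$, it implies that for every centered step function $D$,
\begin{equation}\label{eq:lln}
\sum_s\hat U^\top E_s\hat U\otimes D_s\conp\K(I+\tD,D)=\K(\tD,D).
\end{equation}
We identify a scalar step function with the corresponding diagonal $n\times n$ matrix.

\begin{lemma}\label{lem:iso}
Let $X$ follow $\Sigma$. The pair $(U,H)$ can be coupled with a uniform projection $H_0$ of rank $p$, independent of $U$, so that $J_0=(n/p)H_0-I$ has the following properties.
\begin{enumerate}
\item[(i)] $J-J_0=WC_nW^\top$, where $W=(\hat U,J_0\hat U)$ and $C_n\conp\begin{pmatrix}\beta I&-I\\-I&-I\end{pmatrix}$.
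\item[(ii)] Let $l\ge0$, let $f_1,\dots,f_l$ be centered scalar step functions, and let $u,v\in\R^n$ be functions of $U$ with bounded norm. Then $u^\top J_0f_1J_0\cdots f_lJ_0v\conp0$.
\item[(iii)] Let $D$ be a centered $k\times k$ step function, and let $Y\in\R^{n\times k}$ be a function of $U$ with bounded norm. Then $\|(\D J_0)^lY\|_F^2\le k(\beta\|\K(D)\|)^l\|Y\|_F^2+\op$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $X$ follow $\Sigma$. Any finite family of the statistics $Z_{n,l}(D)$ converges in distribution to a Gaussian family $Z_l(D)$ with
\[
\E Z_l(D)=\tr\big(\beta\K(\tD,D)\big)^l,\qquad\cov\big(Z_l(D),Z_{l'}(D')\big)=2l\,\delta_{ll'}\tr\big(\beta\K(D,D')\big)^l .
\]
\end{lemma}

\appendix
\section{A contraction inequality for log-determinants}

Recall that $\varrho(R)=-\log\det(I-R^\top R)$ and $R^\sharp=R(I-R^\top R)^{-1}$. The number $\varrho(R)/2$ is the mutual information of two standard Gaussian vectors with cross-covariance $R$. Part (a) below says that the best constant in a quadratic inequality remains valid for this information. Part (b) is its infinitesimal form.

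\begin{theorem}\label{thm:ineq}
Let $\omega_1,\dots,\omega_d>0$ sum to one. Let $\Gamma_s,\Gamma_s'$ be positive definite $M\times M$ matrices with averages $\bar\Gamma=\sum_s\omega_s\Gamma_s$ and $\bar\Gamma'=\sum_s\omega_s\Gamma_s'$. Let $\|R_s\|<1$, and put $\bar R=\sum_s\omega_s\Gamma_s^{1/2}R_s\Gamma_s'^{1/2}$.
\begin{enumerate}
\item[(a)] If $\bar\Gamma=\bar\Gamma'=I$, then $\|\bar R\|<1$ and
\[
\varrho(\bar R)\le\Big\|\sum_s\omega_s\Gamma_s\otimes\Gamma_s'\Big\|\sum_s\omega_s\varrho(R_s).
\]
\item[(b)] For arbitrary $\bar\Gamma,\bar\Gamma'$ and every $R$ with $\|R\|<1$,
\[
\varrho(R)+\big\langle R^\sharp,2\bar R-\bar\Gamma R-R\bar\Gamma'\big\rangle\le\Big\|\sum_s\omega_s(\Gamma_s-I)\otimes(\Gamma_s'-I)\Big\|\varrho(R)+\sum_s\omega_s\varrho(R_s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider the linear map $\mathcal T:(R_s)_s\mapsto\bar R$ on complex matrices. Equip its range with the Schatten norm $\|\cdot\|_q$, and its domain with the norm $(\sum_s\omega_s\|R_s\|_q^q)^{1/q}$. For unit vectors $u,v$, the Cauchy--Schwarz inequality gives
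\[
|u^*\bar Rv|\le\max_s\|R_s\|\sum_s\omega_s\|\Gamma_s^{1/2}u\|\,\|\Gamma_s'^{1/2}v\|\le\max_s\|R_s\| .
\]
So $\mathcal T$ has norm at most one for $q=\infty$. For $q=2$, we have $\mathcal T\mathcal T^*Q=\sum_s\omega_s\Gamma_sQ\Gamma_s'$. So the norm of $\mathcal T$ is $\sqrt a$, where $a=\|\sum_s\omega_s\Gamma_s\otimes\Gamma_s'\|$. The Riesz--Thorin theorem for noncommutative $L^q$ spaces \cite{pisierxu} bounds the norm for $q=2j$ by $a^{1/(2j)}$. That is,
\[
\tr(\bar R^\top\bar R)^j\le a\sum_s\omega_s\tr(R_s^\top R_s)^j,\qquad j\ge1 .
\]
Divide by $j$ and sum over $j$.

(b) For small $\varepsilon>0$, give the $s$th term the weight $\varepsilon\omega_s$. Add one more term, of weight $1-\varepsilon$, with
\[
\Gamma_0=\frac{I-\varepsilon\bar\Gamma}{1-\var\varepsilon},\qquad\Gamma_0'=\frac{I-\varepsilon\bar\Gamma'}{1-\varepsilon},\qquad R_0=R .
\]
Both averages now equal $I$, so (a) applies. The combined matrix is
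\[
R_\varepsilon=(I-\varepsilon\bar\Gamma)^{1/2}R(I-\varepsilon\bar\Gamma')^{1/2}+\varepsilon\bar R=R+\frac\varepsilon2\big(2\bar R-\bar\Gamma R-R\bar\Gamma'\big)+O(\varepsilon^2).
\]
The average of the tensor products is $I+\varepsilon\hat\K+O(\varepsilon^2)$, where $\hat\K=\sum_s\omega_s(\Gamma_s-I)\otimes(\Gamma_s'-I)$. Hence
\[
\varrho(R_\varepsilon)\le\big(1+\varepsilon\|\hat\K\|+O(\varepsilon^2)\big)\Big((1-\varepsilon)\varrho(R)+\varepsilon\sum_s\omega_s\varrho(R_s)\Big).
\]
The two sides agree at $\varepsilon=0$. Since $\nabla\varrho(R)=2R^\sharp$, comparing the terms of order $\varepsilon$ proves (b).
\end{proof}

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:free}]
We use the decomposition of a free product by the first letter of a word, which is familiar from norm computations on free groups \cite{ao}. Let the algebra generated by $\mathcal A$ and $h$ act on its $L^2(\tau)$ space. This representation is faithful. The space is the closed span of $1$ and the alternating products of $h-\tau(h)$ with centered elements of $\mathcal A$. Products with different patterns of alternation are orthogonal. Let $\Pi$ project onto the closed span of the products that begin with $h-\tau(h)$. Then
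\[
\Pi a\Pi=\tau(a)\Pi\quad(a\in\mathcal A),\qquad(1-\Pi)h(1-\Pi)=\tau(h)(1-\Pi).
\]
The first identity gives $\|\gamma^{1/2}\Pi\|^2\le c$, that is, $\Pi\le c\gamma^{-1}$. The second gives $\|(1-\Pi)h\|^2=\tau(h)$, hence $h\Pi h\ge(1-\tau(h))h$. Together they prove the lemma.
\end{proof}

In the remaining proofs, we use a common grid for all step functions involved. Let $(g_a)$ be an $L^2(0,1)$-orthonormal basis of the centered scalar step functions on this grid, and expand $D=\sum_ag_aD^{a}$. Then
\[
\D=\sum_ag_a\otimes D^a,\qquad\K(D,D')=\sum_aD^a\otimes D'^a .
\]
For a word $\mathbf a=(a_1,\dots,a_l)$, write $D^{\mathbf a}=D^{a_1}\cdots D^{a_l}$.

\begin{proof}[Proof of Lemma \ref{lem:iso}]
(ii) The matrix $\E[J_0f_1\cdots f_lJ_0]$ commutes with every orthogonal matrix that preserves the ranges of all $E_s$. It therefore equals $\sum_sc_sE_s$, where $c_s=\E\tr(E_sJ_0f_1\cdots f_lJ_0)/\tr E_s$. The matrix $J_0$ has trace zero and is asymptotically free from the $E_s$ \cite{mingopopa}. Writing $E_s=(E_s-d^{-1}I)+d^{-1}I$ produces two alternating products of centered elements, so $c_s\to0$. Given $U$, the bilinear form in (ii) is a Lipschitz function of a Haar matrix in $SO(n)$, with a bounded Lipschitz constant. Its conditional variance is thus $O(1/n)$ \cite[Chapter 5]{meckes}.

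(i) Given $U$, the row space of $X$ is the orthogonal sum of the range of $U$ and a uniform $(p-M)$-dimensional subspace of its orthogonal complement. We may take the latter to be the intersection of that complement with the range of $H_0$. Then
\[
H=H_0+\hat U\hat U^\top-H_0\hat U(\hat U^\top H_0\hat U)^{-1}\hat U^\top H_0 .
\]
Equivalently,
\[
J-J_0=\frac np\hat U\hat U^\top-(\hat U+J_0\hat U)(I+\hat U^\top J_0\hat U)^{-1}(\hat U+J_0\hat U)^\top .
\]
Since $\hat U^\top J_0\hat U\conp0$ by (ii) and $n/p-1\to\beta$, this proves (i).

(iii) We have $(\D J_0)^lY=\sum_{\mathbf a}P_{\mathbf a}YD^{\mathbf a}$, where $P_{\mathbf a}=g_{a_l}J_0\cdots g_{a_1}J_0$. In the middle of $P_{\mathbf a}^\top P_{\mathbf a'}$ stands the factor $J_0g_{a_l}g_{a_l'}J_0$. The function $g_{a_l}g_{a_l'}-\delta_{a_la_l'}$ is centered, and $J_0^2=(n/p-1)I+(n/p-2)J_0$. By (ii) and induction on $l$,
\[
Y^\top P_{\mathbf a}^\top P_{\mathbf a'}Y=\beta^l\delta_{\mathbf a\mathbf a'}Y^\top Y+\op .
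\]
Hence $\|(\D J_0)^lY\|_F^2=\beta^l\sum_{\mathbf a}\|YD^{\mathbf a}\|_F^2+\op$. Finally,
\[
\sum_{\mathbf a}\|D^{\mathbf a}\|_F^2=\langle I,\K(D)^lI\rangle\le k\|\K(D)\|^l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
First replace $J$ by $J_0$. Then
\[
\tr(J_0\D)^l=\sum_{\mathbf a}\tr(D^{\mathbf a})\,\xi_{\mathbf a},\qquad\xi_{\mathbf a}=\tr(J_0g_{a_1}\cdots J_0g_{a_l}).
\]
By the theorem of Mingo and Popa \cite{mingopopa}, two independent ensembles with real second order limit distributions are asymptotically real second order free if one of them is orthogonally invariant. This applies to $J_0$ and $(g_a)$, whose normalized traces are deterministic and converge. It says that the centered traces of words are asymptotically jointly Gaussian. For two cyclically alternating words in centered elements, the limiting covariance vanishes unless their lengths agree. In that case it is a sum, over all rotations and reflections of one word, of the product of the limiting normalized traces of the matched pairs of letters.

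Here $n^{-1}\tr J_0^2\to\beta$ and $n^{-1}\tr(g_ag_{a'})\to\delta_{aa'}$, and a mixed pair contributes zero. So for words of length $l$, the covariance of $\xi_{\mathbf a}$ and $\xi_{\mathbf a'}$ tends to $\beta^l$ times the number of those among the $2l$ rotations and reflections that carry $\mathbf a$ to $\mathbf a'$. The coefficient $\tr(D^{\mathbf a})$ is invariant under all $2l$ of them, since the $D^a$ are symmetric. The limiting covariance of $\tr(J_0\D)^l$ and $\tr(J_0\D')^l$ is therefore
\[
2l\beta^l\sum_{\mathbf a}\tr(D^{\mathbf a})\tr(D'^{\mathbf a})=2l\tr\big(\beta\K(D,D')\big)^l .
\]

It remains to compare $J$ with $J_0$. Let $W$ and $C_n$ from Lemma \ref{lem:iso}(i) act on the first tensor factor. As formal power series in $z$,
\[
\frac{\det(I-zJ\D)}{\det(I-zJ_0\D)}=\det\Big(I-zC_n\sum_{j\ge0}z^j\,W^\top\D(J_0\D)^jW\Big).
\]
By Lemma \ref{lem:iso}(ii), every block of $W^\top\D(J_0\D)^jW$ that contains a factor $J_0$ tends to zero in probability. The only other block is the upper left one for $j=0$, which tends to $\K(\tD,D)$ by \eqref{eq:lln}. So the ratio converges in probability, coefficient by coefficient, to $\det(I-z\beta\K(\tD,D))$. Taking logarithms gives
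\[
\tr(J\D)^l-\tr(J_0\D)^l\conp\tr\big(\beta\K(\tD,D)\big)^l,
\]
and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
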